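\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathbb{S}}
\newcommand{\row}{\mathit{row}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Eliciting Uncommon Belief in Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Naumov describe an agent's higher-order beliefs in rationality by a finite graph and show that her behaviour across all games determines these beliefs. This paper asks how many games are needed. Fix a set of at least three agents. An analyst knows that the graph has at most $n$ nodes, adaptively chooses games with at most $s$ strategies per agent, and observes in each game the full set of the agent's rationalisable strategies. We prove that there are constants $c_1,c_2>0$ such that, for large $n$, the analyst needs $2^{\Omega(n)}$ games if $s\le c_1n^2$, whereas $\Theta(\lceil n/\log s\rceil)$ games are necessary and sufficient if $s\ge c_2n^2$. The beliefs that witness the exponential bound are built from monotone expanders.
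\end{abstract}

\section{Introduction}\label{sec:intro}

Beliefs about the rationality of others have to be inferred from choices. Suppose that agent $a$ takes agent $b$ to be rational, doubts that agent $c$ is, and thinks that $b$ does not share this doubt. An analyst who wants to find this out can put $a$ into games of the analyst's own design and see which strategies $a$ is willing to play.

\citet{SN} give a precise setting for this task. They encode rationality and beliefs in rationality (RBR) by a finite labelled digraph, called an {\bf\em RBR graph}, and predict play by iterated elimination of dominated strategies along its edges. Their Theorem~2 says that two nodes behave alike in every game exactly when they carry the same belief hierarchy. Its proof uses a game $G_k$ that reveals all of an agent's beliefs up to order $k$. By the classical bound of \citet{Moore} for automata, the game $G_{2n+1}$ identifies every hierarchy that has a graph with $n$ nodes. With three or more agents, however, this game has exponentially many strategies.

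It is natural to hope that one huge game can be replaced by a short series of small ones, each chosen in the light of the earlier answers. We determine how far this can be taken. The answer changes abruptly when the number $s$ of strategies reaches the order of $n^2$. Below that order, exponentially many games are required. Above it, a sublinear number is enough.

The design of games that reveal orders of rationality goes back at least to the ring games of \citet{Kneeland}; see also \citet{CGRZ}. More recently, \citet{ZS} construct games in which level-$k$ reasoners of different depths act differently, and bound the identifiable depth by the number of actions. In these works the unknown is a level of reasoning, whereas an RBR graph describes a branching and possibly infinite hierarchy. \citet{GV} ask how many orders of reasoning are worth eliciting in a given game of incomplete information.

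Technically, the closest work is on learning automata. \citet{Angluin} learns an $n$-state automaton from polynomially many membership and equivalence queries. \citet{BDGW} show that the optimal parallel time for this, with polynomially many processors, is $\Theta(n/\log n)$. Our protocol borrows from both. Their bounds do not settle our question, because a game can test exponentially many belief sequences at once but does not supply counterexamples. We know of no published lower bound on the number of games needed to elicit an RBR graph.

\medskip\noindent{\bf Contribution and Outline}
Section~\ref{sec:informal} explains informally where the quadratic threshold comes from. Section~\ref{sec:terms} defines elicitation protocols and states the main result, Theorem~\ref{th:main}. Section~\ref{sec:lower} gives two lower bounds. The first, which is our main construction, is a hierarchy that no small game can tell from more than an exponentially small fraction of its perturbations. Section~\ref{sec:upper} gives protocols that match these bounds, and shows that the exponential cost disappears for acyclic graphs. The main text contains the definitions, the theorems, and the ideas behind them. Complete proofs are in the appendix.

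\section{Elimination and Time}\label{sec:informal}

Consider the following undercutting game, a two-agent version of $G_k$.
\begin{quote}
\textit{Agents $a$ and $b$ each either quit or name an integer in $[1,k]$. Quitting pays $0$. Naming $j$ pays $1$ if the other agent names $j-1$, and $-1$ otherwise.}
\end{quote}
A rational agent does not name $1$. If she believes that the other agent is rational, then she does not name $2$ either. In general, agent $a$ discards $j$ exactly when her hierarchy contains the belief sequence $(a,b,a,\dots)$ of length $j$, and she does so in round $j$ of the elimination. With only two agents, a hierarchy is determined by its length. Thus the single game with $k=n+1$ identifies every graph with $n$ nodes.

Note that the integers in this game serve as a clock. The presence of a belief shows itself only through the elimination of a strategy, and each elimination rests on strictly earlier ones. Hence, even when $a$ and $b$ have common belief in rationality, which is a cycle of just two nodes, the game cannot confirm this by going round a cycle of strategies.

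With three agents, a hierarchy is a tree. To check that no belief is missing from a conjectured graph, a game can use one strategy for each pair consisting of a node of the graph and a reading of the clock. This takes about $n^2$ strategies. One might try to save strategies by letting different nodes share a clock, or by spreading the work over several games. Our construction defeats both attempts. Sharing fails because the relevant nodes have nested hierarchies. Spreading fails because the paths through these nodes wander like random walks on an expander.

\section{Terminologies and Elicitation Protocols}\label{sec:terms}

From now on, $\A$ is a fixed finite set of $r\ge3$ agents, and $a\in\A$ is the agent under study. Constants may depend on $r$. Logarithms are binary unless a base is shown, $[m]=\{1,\dots,m\}$, and $\eps$ is the empty word. The first three definitions restate the model of \citet{SN}.

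\begin{definition}
A \textbf{game} gives each agent $b$ a finite nonempty set $\Delta_b$ of strategies and a preference preorder on $\prod_{e\in\A}\Delta_e$. Its \textbf{size} is $\max_b|\Delta_b|$. A \textbf{scene} of agent $b$ is a product $\Theta=\prod_{e\ne b}\Theta^e$ of nonempty sets $\Theta^e\subseteq\Delta_e$. The \textbf{rational response} $\Re_b(\Theta)$ is the set of all $z\in\Delta_b$ for which no $z'\in\Delta_b$ is strictly better against every profile in $\Theta$.
\end{definition}

Preorders cover both partial orders and utility functions. The rational response is nonempty. It is also \emph{monotone}: if $\Theta\subseteq\Theta'$, then $\Re_b(\Theta)\subseteq\Re_b(\Theta')$.

\begin{definition}
An \textbf{RBR graph} is a finite digraph in which each node $x$ has a label $\ell_x\in\A$, and the successors of $x$ have distinct labels, all different from $\ell_x$. The successor of $x$ with label $e$, if any, is denoted by $x\cdot e$, and this notation extends to words. The \textbf{hierarchy} of $x$ is
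$L(x)=\{w\in\A^*\mid x\cdot w\text{ is defined}\}$.
\end{definition}

For instance, $bc\in L(x)$ means that agent $\ell_x$ believes that $b$ believes that $c$ is rational. Prefixing $\ell_x$ to every word of $L(x)$ gives the set $\Psi^*_x$ of Shi and Naumov. They also designate some nodes as real agents and require all nodes to be reachable from these. We study one node $x$ at a time, so one may designate $x$ and delete whatever it does not reach.

\begin{definition}
For a given game, let $\R^0_x=\Delta_{\ell_x}$ and $\R^{t+1}_x=\Re_{\ell_x}(\Theta_{x,t})$, where $\Theta^e_{x,t}$ is $\R^t_{x\cdot e}$ if $x\cdot e$ is defined, and $\Delta_e$ otherwise. The \textbf{rational solution} at node $x$ is $\Sol_x=\bigcap_t\R^t_x$.
\end{definition}

By monotonicity, the sets $\R^t_x$ decrease with $t$ and eventually stabilise. Thus $\Sol_x=\Re_{\ell_x}(\Theta_{x,\infty})$, where $\Theta_{x,\infty}$ is the eventual value of the scene $\Theta_{x,t}$. In a given game, $\Sol_x$ depends only on $\ell_x$ and $L(x)$ \citep[Theorem~2]{SN}. If $\ell_x=a$, then we call $\Sol_x$ the {\bf\em answer} of the hierarchy $L(x)$ to the game.

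\begin{definition}
Let $\Hn$ be the set of hierarchies of nodes labelled $a$ in RBR graphs with at most $n$ nodes. A \textbf{protocol} repeatedly chooses a game, depending on the previous answers, and receives the answer of a fixed unknown $L\in\Hn$. Let $T(n,s)$ be the least $t$ such that some protocol identifies every $L\in\Hn$ with at most $t$ games of size at most $s$. If there is no such protocol, then $T(n,s)=\infty$.
\end{definition}

Informally, in each game the analyst learns the whole doxastic rationalisability of agent $a$. By the results of Shi and Naumov, identifying $L$ amounts to finding the minimal RBR graph of this agent.

\begin{theorem}\label{th:main}
For each $r\ge3$, there are constants $c_1,c_2>0$ such that, for all sufficiently large $n$,
\[
T(n,s)=\begin{cases}
2^{\Theta(n)}, & \text{if } c_2n\le s\le c_1n^2;\\[2pt]
\Theta\big(\lceil n/\log s\rceil\big), & \text{if } s\ge c_2n^2.
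\end{cases}
\]
\end{theorem}

This theorem is the conjunction of Theorems~\ref{th:small}, \ref{th:chain}, and \ref{th:upper} below.

\section{Limits of Elicitation}\label{sec:lower}

The next theorem shows that small games are inefficient even when the analyst has guessed the hierarchy and only wants to confirm the guess. It restricts the strategies of agent $a$ alone.

\begin{theorem}\label{th:small}
There is a constant $c_1>0$ such that, for all sufficiently large $n$, there are a hierarchy $L_*\in\Hn$ and a random hierarchy $L\in\Hn\setminus\{L_*\}$ with the following property. In every game with $|\Delta_a|\le c_1n^2$, the answers of $L$ and $L_*$ differ with probability at most $2^{-c_1n}$.

Consequently, a protocol that uses such games to decide whether the unknown hierarchy is $L_*$ needs at least $2^{c_1n}/3$ games in the worst case, even if it is randomised and may err with probability $1/3$.
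\end{theorem}

The graph of $L_*$ has nodes $p_0,\dots,p_m$, where $m=\Theta(n)$, with hierarchies $L_0\subsetneq\dots\subsetneq L_m=L_*$. Short paths join these nodes according to the edges of an expander on $[m]$. The inclusions are possible because these edges can be covered by a bounded number of increasing maps, by a theorem of \citet{BY}. To obtain $L$, we follow a random walk of length $m$ and, at its end, replace the hierarchy $L_i$ found there by $L_{i-1}$.

In any game, a strategy can separate $L_{i-1}$ from $L_i$ for at most one index $i$. Listing these indices by the time of elimination turns the game into a word of length at most $|\Delta_a|$. We show that the game notices the replacement only if the walk is a subsequence of this word (Lemma~\ref{lm:word}). For a word of length at most $c_1n^2$, this is exponentially unlikely (Lemma~\ref{lm:walk}).

The second lower bound applies to games of every size.

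\begin{theorem}\label{th:chain}
If $n>r$ and $s\ge2$, then $T(n,s)\ge(n-r)\log(r-1)/\log s$.
\end{theorem}

In particular, a single game that identifies all of $\Hn$ has size at least $(r-1)^{n-r}$, so the exponential size of $G_{2n+1}$ cannot be avoided. Counting answers does not give this bound, since a game has up to $2^s-1$ of them. The proof in Appendix~\ref{app:chain} finds an exponentially long chain of hierarchies in $\Hn$, and on a chain a game has at most $s$ answers.

\section{Optimal Elicitation}\label{sec:upper}

\begin{theorem}\label{th:upper}
There is a constant $c_2$ such that, for all sufficiently large $n$,
\begin{enumerate}
\item if $s\ge c_2n$, then $T(n,s)\le r^{2n+1}$;
\item if $s\ge c_2n^2$, then $T(n,s)=O(\lceil n/\log s\rceil)$.
\end{enumerate}
The games used have integer utilities.
\end{theorem}

Both parts rest on one observation: a set of predictions about $L$ that is described by an acyclic automaton can be checked by a game of proportional size (Lemma~\ref{lm:checker}). Part~1 checks one word at a time. For part~2 we use the observation tables of \citet{Angluin}. Let $\chi$ be the characteristic function of the unknown hierarchy $L$.

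\begin{definition}
For finite sets $U,W\subseteq\A^*$, let $\row(u)=(\chi(uw))_{w\in W}$. The pair $(U,W)$ is a \textbf{basis} if $U$ is prefix-closed, $W$ is suffix-closed, both contain $\eps$, $|W|\le|U|$, and the words in $U$ have distinct rows. A basis is \textbf{closed} if, for all $u\in U$ and $e\in\A$, some word $\delta(u,e)\in U$ has the same row as $ue$. In this case, extend $\delta$ to words as usual. A \textbf{defect} of length $|v|$ is a pair $(u,v)\in U\times\A^*$ such that $\row(uv)\ne\row(\delta(u,v))$. A \textbf{witness} of the defect is a word $w\in W$ at which these rows differ.
\end{definition}

Informally, $U$ names the nodes discovered so far, $\delta$ is a conjecture about the edges, and a defect refutes it. The row of $u$ depends only on the node, if any, that $u$ leads to. Hence $|U|\le n+1$, and all words in $U$ and $W$ have length at most $n$.

Algorithm~\ref{alg} has a parameter $h=\Theta(\log s)$. As in \citet{BDGW}, the aim is to discover logarithmically many nodes in each phase. There are two obstacles. The table in line~\ref{line:table} may have many more than $s$ entries, so we learn it by testing groups of entries against a guess. Also, long defects have to be located without a teacher, which we do $h$ letters at a time.

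\begin{algorithm}[ht]
\caption{Elicit a hierarchy}\label{alg}
$U\leftarrow\{\eps\}$, $W\leftarrow\{\eps\}$\;
\While{true}{
 learn $\chi(uw)$ for all $u\in U\A^{\le2h}$ and $w\in\A^{\le h}W$ by repeating Lemma~\ref{lm:table}\label{line:table}\;
 $k\leftarrow|U|$\;
 \While{$|U|<k+h$}{
  \uIf{$(U,W)$ is not closed}{extend the basis by Lemma~\ref{lm:extend}(1)\;}
  \uElseIf{there is a defect of length at most $h$}{extend the basis by Lemma~\ref{lm:extend}(3), using a shortest defect\;}
  \Else{search for a shortest defect by Lemma~\ref{lm:search}\label{line:search}\;
   \lIf{there is none}{\Return $\{v\mid\chi(\delta(\eps,v))=1\}$}
   extend the basis by Lemma~\ref{lm:extend}(3)\;}
 }
}
\end{algorithm}

Shi and Naumov use acyclic RBR graphs to model bounded rationality. The last theorem shows that the exponential cost in Theorem~\ref{th:small} is due to cycles.

\begin{theorem}\label{th:acyclic}
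If the unknown graph is known to be acyclic and to have at most $n$ nodes, then $n^{O(1)}$ games of size $O(n)$ identify the hierarchy.
\end{theorem}

\section{Concluding Discussion}

An RBR graph is determined by behaviour, but with three or more agents it can be recovered from few games only if these games are at least quadratically large. This conclusion does not depend on the use of pure dominance. The lower bounds use only that the rational response is nonempty and monotone. In the games of the upper bounds, each strategy whose fate matters is either a best response to a probability distribution on the scene or dominated by a pure strategy. Hence, for games with utilities, all the theorems also hold under strict dominance by mixed strategies.

The upper bounds assume that the analyst sees the whole set of surviving strategies. The lower bounds remain valid for any observation determined by that set. We have counted games and not computation: Lemma~\ref{lm:table} searches through all hierarchies consistent with the answers. We have also not determined $T(n,s)$ between $c_1n^2$ and $c_2n^2$, and we do not know whether the threshold has a sharp constant.

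\clearpage
\appendix
\begin{center}{\LARGE\bf Technical Appendix}\end{center}

\section{Two Properties of Rationalisation}

Fix a game. In this section, $x$ and $y$ are nodes with the same label, possibly in different RBR graphs. The first lemma says that more beliefs eliminate more strategies.

\begin{lemma}\label{lm:mono}
If $L(x)\subseteq L(y)$, then $\R^t_y\subseteq\R^t_x$ for all $t$, and $\Sol_y\subseteq\Sol_x$.
\end{lemma}
\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. If $x\cdot e$ is defined, then so is $y\cdot e$, and $L(x\cdot e)\subseteq L(y\cdot e)$. If not, then $\Theta^e_{x,t}=\Delta_e$. Thus $\Theta_{y,t}\subseteq\Theta_{x,t}$ by the induction hypothesis, and $\R^{t+1}_y\subseteq\R^{t+1}_x$ by monotonicity.
\end{proof}

In particular, $\R^t_x$ depends only on $\ell_x$ and $L(x)$. The second lemma traces a difference in behaviour one edge forwards and one round backwards.

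\begin{lemma}\label{lm:step}
Suppose that $x\cdot e$ and $y\cdot e$ are defined, and that $L(x)$ and $L(y)$ agree on all words that do not start with $e$. If $\Sol_y\not\subseteq\R^t_x$, then $t\ge1$ and $\Sol_{y\cdot e}\not\subseteq\R^{t-1}_{x\cdot e}$.
\end{lemma}
\begin{proof}
We have $t\ge1$ because $\R^0_x=\Delta_{\ell_x}$. For $e'\ne e$, either $x\cdot e'$ and $y\cdot e'$ are both undefined, or they have the same hierarchy and $\Sol_{y\cdot e'}=\Sol_{x\cdot e'}\subseteq\R^{t-1}_{x\cdot e'}$. If also $\Sol_{y\cdot e}\subseteq\R^{t-1}_{x\cdot e}$, then $\Theta_{y,\infty}\subseteq\Theta_{x,t-1}$. Monotonicity then gives $\Sol_y\subseteq\R^t_x$, a contradiction.
\end{proof}

\section{Small Games and Theorem~\ref{th:small}}

\subsection{Walks on a Monotone Expander}

We use two published results. The first is the existence of monotone expanders; see \citet{DW} for background. The second is the Cheeger inequality for Markov chains.

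\begin{fact}[\citealp{BY}]\label{f:BY}
There are constants $d\in\mathbb N$ and $\theta\in(0,1]$ such that, for every sufficiently large $m$, there are strictly increasing partial maps $f_1,\dots,f_d$ from $[m]$ to $[m]$ with $|\bigcup_kf_k(I)|\ge(1+\theta)|I|$ for all $I\subseteq[m]$ of size at most $m/2$.
\end{fact}

\begin{fact}[\citealp{SJ}]\label{f:SJ}
Let $M$ be a symmetric stochastic $m\times m$ matrix such that $\sum_{i\in I,j\notin I}M_{ij}\ge\Phi|I|$ whenever $|I|\le m/2$. Then its second largest eigenvalue is at most $1-\Phi^2/2$.
\end{fact}

Define a random walk $\omega=(i_0,\dots,i_m)$ on $[m]$ with $i_0=m$ as follows. At each step, choose uniformly from a list of $4d$ maps: the maps $f_k$, their inverses, and $2d$ copies of the identity. Apply the chosen map if it is defined at the current point, and stay put otherwise.

The next proof adapts the standard estimate, due to \citet{AKS}, for the probability that an expander walk stays in a small set. A subsequence need not be contiguous.

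\begin{lemma}\label{lm:walk}
There is a constant $\xi>0$ such that, for all sufficiently large $m$ and every word $\sigma$ over $[m]$ of length at most $\xi m^2$, the walk $\omega$ is a subsequence of $\sigma$ with probability at most $\exp(-\xi m)$.
\end{lemma}
\begin{proof}
The transition matrix $M$ of the walk is symmetric. Its diagonal entries are at least $1/2$, so its eigenvalues are nonnegative. By Fact~\ref{f:BY}, it satisfies the assumption of Fact~\ref{f:SJ} with $\Phi=\theta/(4d)$. Put $\eta=\Phi^2/4$, and let $J$ be the matrix with all entries $1/m$. Then $\|M-J\|\le1-2\eta$ in the operator norm. Let $P_I$ be the coordinate projection onto $I\subseteq[m]$. If $|I|,|I'|\le\eta m$, then
\[
\|P_{I'}MP_I\|\le\|M-J\|+\|P_{I'}JP_I\|\le1-2\eta+\sqrt{|I||I'|}/m\le1-\eta .
\]
Let $\mathbf u$ be the unit vector at $i_0$. For any sets $I_0,\dots,I_m$ of size at most $\eta m$, it follows that
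\begin{equation}\label{eq:confine}
\Pr[i_j\in I_j\text{ for all }j]=\mathbf 1^{\top}P_{I_m}MP_{I_{m-1}}\cdots MP_{I_0}\mathbf u\le\sqrt m\,(1-\eta)^m .
\end{equation}

Choose $\beta\in(0,1)$ with $(2\mathrm e/\beta)^\beta\le\exp(\eta/4)$, and put $\xi=\beta\eta/2$. For large $m$, the word $\sigma$ can be cut into $k=\lfloor\beta m\rfloor$ consecutive, possibly empty, pieces of length at most $\eta m$. An occurrence of $\omega$ as a subsequence assigns a piece to each $j\in\{0,\dots,m\}$ in a nondecreasing way. The number of such assignments is
\[
\binom{m+k}{k-1}\le\binom{2m}{k}\le(2\mathrm em/k)^k\le(2\mathrm e/\beta)^{\beta m}\le\exp(\eta m/4).
\]
For each assignment, apply \eqref{eq:confine} with $I_j$ the set of letters in the piece assigned to $j$. The total probability is at most $\sqrt m\exp(-3\eta m/4)$, which is at most $\exp(-\xi m)$ for large $m$.
\end{proof}

\subsection{The Hierarchies}

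Take two agents $b,c$ other than $a$, and fix $g$ with $2^g\ge2d+2$. Let $\Gamma=\{ba,ca\}^g$, a set of $2^g$ words of length $2g$. Let $\Gamma^-$ be the set of their proper prefixes, and put $\kappa=|\Gamma^-|$, which is a constant.

Assign to each $\gamma\in\Gamma$ a strictly increasing partial map $f_\gamma$ on $[m]$, so that all of the following occur: the maps $f_k$, their inverses, the identity, and the \emph{decrement} $i\mapsto i-1$ on $\{2,\dots,m\}$. For $i\in[m]$, let
\[
F_\gamma(i)=\max\big(\{0\}\cup\{f_\gamma(j)\mid j\le i,\ f_\gamma(j)\text{ is defined}\}\big).
\]
The map $F_\gamma$ is nondecreasing. Since $f_\gamma$ is strictly increasing,
\begin{equation}\label{eq:gap}
\text{if } f_\gamma(i)=i', \text{ then } F_\gamma(i)=i' \text{ and, when } i\ge2,\ F_\gamma(i-1)\le i'-1 .
\end{equation}

A \emph{block} is a tree with one node for each word in $\Gamma^-$ and an edge from each word to each of its one-letter extensions in $\Gamma^-$. The root $\eps$ is labelled $a$, and every other node is labelled with its last letter. For each $\gamma=ua\in\Gamma$, the block has an \emph{exit} $\gamma$. This is an edge from the node $u$ to a node labelled $a$, which is to be specified.

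The \emph{base graph} consists of $m$ blocks with roots $p_1,\dots,p_m$, and a node $p_0$ labelled $a$ with no successors. Exit $\gamma$ of the block of $p_i$ leads to $p_{F_\gamma(i)}$. This is an RBR graph. Writing $L_i=L(p_i)$, we have $L_0=\{\eps\}$ and, for $i\ge1$, the disjoint union
\begin{equation}\label{eq:Li}
L_i=\Gamma^-\cup\bigcup_{\gamma\in\Gamma}\gamma L_{F_\gamma(i)} .
\end{equation}

\begin{lemma}\label{lm:nested}
$L_0\subsetneq L_1\subsetneq\dots\subsetneq L_m$.
\end{lemma}
\begin{proof}
By induction on $|w|$, if $w\in L_i$ and $i\le j$, then $w\in L_j$. This is clear for $i=0$, and otherwise follows from \eqref{eq:Li} because each $F_\gamma$ is nondecreasing. Next, $L_0\ne L_1$ because $b\in L_1$. If $f_\gamma$ is the decrement, then $F_\gamma(i)=i-1$ for all $i\in[m]$. Thus, for $i\ge2$, the equality $L_i=L_{i-1}$ would imply $L_{i-1}=L_{i-2}$ by \eqref{eq:Li}. Hence all the inclusions are strict.
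\end{proof}

Now let $\omega=(i_0,\dots,i_m)$ be a possible outcome of the walk. For each $j<m$, fix $\gamma_j\in\Gamma$ with $f_{\gamma_j}(i_j)=i_{j+1}$. Add to the base graph $m$ new blocks with roots $y_0,\dots,y_{m-1}$, and let $y_m$ be the node $p_{i_m-1}$. In the block of $y_j$, exit $\gamma_j$ leads to $y_{j+1}$, and every other exit $\gamma$ leads to $p_{F_\gamma(i_j)}$. The resulting RBR graph has $2\kappa m+1$ nodes. Put $L_\omega=L(y_0)$.

\begin{lemma}\label{lm:sandwich}
$L_{i_j-1}\subseteq L(y_j)\subsetneq L_{i_j}$ for $0\le j\le m$.
\end{lemma}
\begin{proof}
We use downward induction on $j$. The case $j=m$ follows from Lemma~\ref{lm:nested}. For $j<m$,
\[
L(y_j)=\Gamma^-\cup\gamma_jL(y_{j+1})\cup\bigcup_{\gamma\ne\gamma_j}\gamma L_{F_\gamma(i_j)} .
\]
Compare this with \eqref{eq:Li}. The strict inclusion holds because $L(y_{j+1})\subsetneq L_{i_{j+1}}$ and $F_{\gamma_j}(i_j)=i_{j+1}$. The other inclusion is trivial if $i_j=1$. If $i_j\ge2$, then $L_{F_\gamma(i_j-1)}\subseteq L_{F_\gamma(i_j)}$ for every $\gamma$. Moreover, $L_{F_{\gamma_j}(i_j-1)}\subseteq L_{i_{j+1}-1}\subseteq L(y_{j+1})$ by \eqref{eq:gap} and the induction hypothesis.
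\end{proof}

\subsection{From Games to Words}

\begin{lemma}\label{lm:word}
For every game, there is a word $\sigma$ over $[m]$ of length at most $|\Delta_a|$ such that, whenever the answers of $L_\omega$ and $L_m$ differ, $\omega$ is a subsequence of $\sigma$.
\end{lemma}
\begin{proof}
For $i\in[m]$, let $D_i=\Sol_{p_{i-1}}\setminus\Sol_{p_i}$. By Lemmas~\ref{lm:mono} and \ref{lm:nested}, these are pairwise disjoint subsets of $\Delta_a$. For $z\in D_i$, let $\tau(z)$ be the least $t$ with $z\notin\R^t_{p_i}$. List the strategies in $\bigcup_iD_i$ in nonincreasing order of $\tau$, and replace each member of $D_i$ by the letter $i$. This is the word $\sigma$. It depends only on the game and the base graph.

By Lemmas~\ref{lm:mono} and \ref{lm:sandwich}, we have $\Sol_{p_{i_j}}\subseteq\Sol_{y_j}\subseteq\Sol_{p_{i_j-1}}$. Hence, for all $j$ and $t$,
\begin{equation}\label{eq:critical}
\text{if } z\in\Sol_{y_j}\setminus\R^t_{p_{i_j}}, \text{ then } z\in D_{i_j}\text{ and }\tau(z)\le t .
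\end{equation}

Suppose that $\Sol_{y_0}\ne\Sol_{p_{i_0}}$. We construct strategies $z_j\in\Sol_{y_j}\cap D_{i_j}$ with $\tau(z_0)>\dots>\tau(z_m)$. Take any $z_0\in\Sol_{y_0}\setminus\Sol_{p_{i_0}}$. Given $z_j$ with $j<m$, put $t=\tau(z_j)$, so that $\Sol_{y_j}\not\subseteq\R^t_{p_{i_j}}$. The hierarchies of $y_j$ and $p_{i_j}$ agree on all words that do not start with $\gamma_j$. Thus Lemma~\ref{lm:step} can be applied to each of the $2g$ letters of $\gamma_j$ in turn. It gives $t\ge2g$ and $\Sol_{y_{j+1}}\not\subseteq\R^{t-2g}_{p_{i_{j+1}}}$. By \eqref{eq:critical}, there is a strategy $z_{j+1}\in\Sol_{y_{j+1}}\cap D_{i_{j+1}}$ with $\tau(z_{j+1})\le t-2g$.

The strategies $z_0,\dots,z_m$ appear in the list in this order, and their letters are $i_0,\dots,i_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
Let $m=\lfloor(n-1)/(2\kappa)\rfloor$, which is at least $n/(3\kappa)$ for large $n$. Put $L_*=L_m$, $L=L_\omega$, and $c_1=\xi/(9\kappa^2)$. Both hierarchies belong to $\Hn$, and they are different by Lemma~\ref{lm:sandwich}. If $|\Delta_a|\le c_1n^2$, then $|\Delta_a|\le\xi m^2$. By Lemmas~\ref{lm:word} and \ref{lm:walk}, the answers differ with probability at most $\exp(-\xi m)\le2^{-c_1n}$.

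Consider a protocol that uses at most $t$ such games, and fix its random choices. Its run on $L$ is the same as its run on $L_*$, unless one of the games in the latter run receives a different answer. This has probability at most $t2^{-c_1n}$. Averaged over the random choices, the protocol accepts $L_*$ with probability at least $2/3$ and accepts $L$ with probability at most $1/3$. Hence $t2^{-c_1n}\ge1/3$.
\end{proof}

\section{Long Chains and Theorem~\ref{th:chain}}\label{app:chain}

\begin{proof}[Proof of Theorem~\ref{th:chain}]
Order the agents linearly and put $m=n-r$. Call a word $w$ \emph{admissible} if no two consecutive letters of $aw$ are equal. There are $(r-1)^m$ admissible words $v=v_1\dots v_m$. For each of them, build a graph as follows. Take a complete loopless digraph on nodes $\top_e$ labelled $e$, for $e\in\A$. Add nodes $x_0,\dots,x_{m-1}$ labelled $a,v_1,\dots,v_{m-1}$, and let $x_m=\top_{v_m}$. For $j<m$, join $x_j$ to $x_{j+1}$ and to each $\top_e$ with $e<v_{j+1}$ and $e\ne\ell_{x_j}$. This is an RBR graph with $n$ nodes.

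The hierarchy $L_v=L(x_0)$ consists of the admissible words that are prefixes of $v$, or extend $v$, or have a smaller letter than $v$ at the first position where they differ from it. If $v$ precedes $v'$ lexicographically, then this description gives $L_v\subseteq L_{v'}$ and $v'\in L_{v'}\setminus L_v$. Thus $\Hn$ contains a chain of $(r-1)^m$ distinct hierarchies.

By Lemma~\ref{lm:mono}, their answers to a game of size at most $s$ are nested nonempty subsets of $\Delta_a$, so there are at most $s$ different answers. A protocol with at most $t$ games therefore has at most $s^t$ different runs on the chain. Hence $s^t\ge(r-1)^m$.
\end{proof}

\section{Games That Check Predictions}

\begin{definition}
A \textbf{checker} is an acyclic nondeterministic automaton over $\A$, possibly with $\eps$-moves, in which each state carries a subset of $\{0,1\}$ as its outputs. For a state $q$ and a bit $o$, let $K_o(q)$ be the set of words that lead from $q$ to a state with output $o$. We say that $q$ \textbf{predicts} $o$ for these words. The state $q$ is \textbf{correct} for $L$ if $K_1(q)\subseteq L$ and $K_0(q)\cap L=\varnothing$.
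\end{definition}

The next lemma lets strategies act as Boolean gates. This idea is familiar from hardness proofs for iterated dominance \citep{KPT,Pauly}.

\begin{lemma}\label{lm:checker}
For every checker with $k$ states, there is a game of size at most $4rk+1$, with integer utilities, such that the answer of any hierarchy $L$ determines which states are correct for $L$.
\end{lemma}
\begin{proof}
\emph{Gates.} Let $Z$ be a finite set of AND and OR gates. Each gate is owned by an agent and has a possibly empty set of inputs, which are gates owned by other agents. Define a game with the following strategies.
\begin{itemize}
\item Each gate is a strategy of its owner.
\item Each agent has an \emph{auditor} $\hat z$ for each gate $z$ of another agent.
\item Each agent has a strategy $\bot$. For each AND gate $z$, one agent other than its owner has a \emph{marker} $z^\circ$. These strategies and markers are called \emph{neutral}.
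\end{itemize}
The size is at most $2|Z|+1$. Against a profile $\pi$ of her opponents, an agent is paid as follows.
\begin{itemize}
\item A neutral strategy pays $0$.
\item An OR gate pays $1$ if $\pi$ contains one of its inputs, and $-1$ otherwise.
\item An AND gate pays $1$ if $\pi$ contains its marker, and $-1$ otherwise.
\item The auditor $\hat z$ pays $-2|Z|$ if $\pi$ contains $z$. Otherwise, it pays $2$ if $\pi$ contains the marker of one of her AND gates that has $z$ as an input, and $0$ if not.
\end{itemize}

Consider a scene that contains all neutral strategies of the opponents, and call a strategy \emph{available} if it occurs in the scene. We claim that the rational response contains all neutral strategies, contains an OR gate exactly when some input is available, and contains an AND gate exactly when all inputs are available. Let $\pi[z]$ be the profile in which one opponent plays $z$ and the others play $\bot$.

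A neutral strategy is a best response when all opponents play $\bot$. An OR gate with an available input $z$ is a best response to $\pi[z]$. An OR gate with no available input is dominated by $\bot$. An AND gate with an unavailable input $z$ is dominated by $\hat z$, which pays $2$ where the gate pays $1$, and at least $0$ elsewhere.

It remains to consider an AND gate $y$ whose inputs are all available. If it has no inputs, then it is a best response to $\pi[y^\circ]$. Otherwise, put probability $1/2$ on $\pi[y^\circ]$, and spread the rest evenly over the profiles $\pi[z]$ for the inputs $z$ of $y$. The expected payoff of $y$ is $0$. The auditor of an input gets at most $1-2|Z|/(2|Z|)=0$. Other auditors and neutral strategies get $0$. Every other gate pays $-1$ against $\pi[y^\circ]$, so it gets at most $0$. Thus $y$ is a best response and is not dominated. This proves the claim.

By induction on $t$, every set $\R^t_x$ contains all neutral strategies of agent $\ell_x$. Hence the claim applies to every scene $\Theta_{x,\infty}$.

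\emph{Wiring.} Remove the $\eps$-moves of the checker in the usual way, which adds no states and preserves acyclicity and the sets $K_o(q)$. For each state $q$, give each agent $b$ two gates $\mu_{b,q}$ and $\alpha_{b,q}$, so that $|Z|=2rk$. Call a transition $q\xrightarrow{e}q'$ \emph{live} if $K_1(q')\ne\varnothing$.
\begin{itemize}
\item If $q$ has a live transition with letter $b$, then $\mu_{b,q}$ is an AND gate without inputs. Otherwise, it is the OR of the gates $\mu_{e,q'}$ over all live transitions $q\xrightarrow{e}q'$.
\item If $q$ has output $0$, then $\alpha_{b,q}$ is an OR gate without inputs. Otherwise, it is the AND of the gates $\alpha_{e,q'}$ over all transitions $q\xrightarrow{e}q'$ with $e\ne b$.
\end{itemize}
We show by induction over the acyclic checker that, for every node $x$ labelled $b$,
\begin{equation}\label{eq:gates}
\mu_{b,q}\in\Sol_x\iff K_1(q)\not\subseteq L(x),\qquad
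\alpha_{b,q}\in\Sol_x\iff K_0(q)\cap L(x)=\varnothing .
\end{equation}
Recall that $\eps\in L(x)$. Thus $K_1(q)\not\subseteq L(x)$ exactly when, for some live transition $q\xrightarrow{e}q'$, either $x\cdot e$ is undefined or $K_1(q')\not\subseteq L(x\cdot e)$. Likewise, $K_0(q)\cap L(x)=\varnothing$ exactly when $q$ does not have output $0$ and, for every transition $q\xrightarrow{e}q'$, either $x\cdot e$ is undefined or $K_0(q')\cap L(x\cdot e)=\varnothing$. Now $x\cdot b$ is always undefined. For $e\ne b$, a gate of agent $e$ is available in $\Theta_{x,\infty}$ exactly when $x\cdot e$ is undefined or the gate is in $\Sol_{x\cdot e}$. So \eqref{eq:gates} follows from the claim and the induction hypothesis. The lemma is the case $b=a$.
\end{proof}

\section{The Protocols}

\subsection{Extending a Basis}

Part~3 of the next lemma is a form of the argument behind the conformance tests of \citet{Vas} and \citet{Chow}.

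\begin{lemma}\label{lm:extend}
Let $(U,W)$ be a basis.
\begin{enumerate}
\item If it is not closed, then $(U\cup\{ue\},W)$ is a larger basis for some $u\in U$ and $e\in\A$.
\item If it is closed and has no defect, then $\chi(v)=\chi(\delta(\eps,v))$ for every word $v$.
\item Suppose that it is closed and that $(u,v_1\dots v_j)$ is a shortest defect, with witness $w$. Then $2\le j\le n+1$. Adding $uv_1\dots v_i$ to $U$ and $v_{i+1}\dots v_jw$ to $W$, for $1\le i<j$, gives a basis and increases $|U|$ by $j-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts 1 and 2 follow from the definitions, as $\eps\in U\cap W$. In part~3, closedness gives $j\ge2$. The new sets are prefix-closed and suffix-closed, respectively, and $W$ gains at most $j-1$ words. It remains to separate each word $u_i=uv_1\dots v_i$, where $1\le i<j$, from the words in $U$ and from $u_1,\dots,u_{i-1}$. Each of these has the form $u'v'$ with $u'\in U$ and $|v'|<i$.

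By the minimality of $j$, the old rows of $u_i$ and $u'v'$ are those of $\delta(u,v_1\dots v_i)$ and $\delta(u',v')$. If these two members of $U$ differ, then $W$ already separates $u_i$ from $u'v'$. Suppose that they are equal, and let $v''=v_{i+1}\dots v_j$. Since $|v'v''|<j$, the pair $(u',v'v'')$ is not a defect. Therefore
\[
\chi(u'v'v''w)=\chi(\delta(u',v'v'')w)=\chi(\delta(u,v_1\dots v_j)w)\ne\chi(u_iv''w),
\]
and the new suffix $v''w$ separates them. Finally, $|U|+j-1\le n+1$ gives $j\le n+1$.
\end{proof}

\subsection{Learning a Table}

In this subsection and the next, $n$ is sufficiently large and $N\ge n^2$ is an integer. Put
\[
h=\lfloor(\log_rN)/8\rfloor\ge1,\qquad K=\lceil N^{1/8}\rceil .
\]
A \emph{round} is one game obtained by Lemma~\ref{lm:checker} from a checker with $O(N)$ states. A \emph{candidate} is a member of $\Hn$ that is consistent with all answers so far.

For a suffix-closed set $C$, the \emph{suffix states} of $C$ are the pairs $(w,o)\in C\times\{0,1\}$. They have the transitions $(ew,o)\xrightarrow{e}(w,o)$, and the state $(\eps,o)$ has output $o$. Thus $(w,o)$ predicts $o$ for $w$ and predicts nothing else.

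The next lemma follows the principle of the halving algorithm \citep{Littlestone}: a wrong guess is acceptable if it refutes most of the candidates.

\begin{lemma}\label{lm:table}
Given a basis $(U,W)$, in $18$ rounds the analyst can either learn $\chi(uw)$ for all $u\in U\A^{\le2h}$ and $w\in\A^{\le h}W$, or divide the number of candidates by at least $2^{K/2}$.
\end{lemma}
\begin{proof}
The set $R=U\A^{\le2h}$ is prefix-closed and the set $C=\A^{\le h}W$ is suffix-closed. Each has at most $(n+1)\cdot2r^{2h}\le4N^{3/4}$ elements. Hence the set $X=R\times C$ of \emph{cells} has at most $N^2\le K^{16}$ elements. Two hierarchies \emph{agree} on a cell $(u,w)$ if both or neither contain $uw$. Their \emph{distance} is the number of cells on which they disagree.

For a given hierarchy $H$ and a set $Y\subseteq X$, one can ask whether $L$ agrees with $H$ on all of $Y$ by using $O(N^{3/4})$ states. Take the prefix tree of $R$ and the suffix states of $C$. For each $(u,w)\in Y$, add an $\eps$-move from $u$ to $(w,o)$, where $o$ is the value of $H$ at $uw$. The root is correct exactly when the answer is yes. Thus $32K^2$ such questions fit into one round.

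Let $v$ be the initial number of candidates. After round $i\le17$, we shall have a hierarchy $H_i$ and a set $V_i$ of candidates such that
\begin{itemize}
\item every member of $V_i$ is within distance $K^{16-i}$ of $H_i$, and
\item at most $i2^{-K}v$ candidates lie outside $V_i$.
\end{itemize}
Initially, $V_0$ is the set of all candidates and $H_0$ is any of them.

Let $i\le16$ and $\rho=K^{16-i}\ge1$. Call two members of $V_i$ \emph{far} if their distance exceeds $\rho/K$. Choose $Y$ by including each cell independently with probability $1/(2\rho)$, and consider the question about $H_i$ and $Y$. For a far pair, let $E$ and $E'$ be the sets of cells on which its two members disagree with $H_i$. Both sets have size at most $\rho$, and without loss of generality $|E\setminus E'|>\rho/(2K)$. The set $Y$ misses $E'$ with probability at least $1/2$. Independently, it meets $E\setminus E'$ with probability at least $1-\exp(-1/(4K))\ge1/(8K)$. So the question separates the pair with probability at least $1/(16K)$, and $32K^2$ independent questions all fail to do so with probability at most $\exp(-2K)\le4^{-K}$. Hence some choice of $32K^2$ questions leaves at most $4^{-K}v^2$ ordered far pairs unseparated.

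Ask these questions, and let $V'$ be the set of members of $V_i$ that remain candidates. If $|V'|\le2^{-K}v$, then put $V_{i+1}=\varnothing$ and $H_{i+1}=H_i$. Otherwise, by averaging, some $H_{i+1}\in V'$ is far from at most $4^{-K}v^2/|V'|\le2^{-K}v$ members of $V'$. Let $V_{i+1}$ consist of the members of $V'$ that are not far from $H_{i+1}$. In both cases the two properties are preserved.

All members of $V_{17}$ agree with $H_{17}$ on the whole of $X$, because $K^{-1}<1$. In the last round, ask whether $L$ does so too. If it does, then the table is known. If not, then at most $17\cdot2^{-K}v\le2^{-K/2}v$ candidates remain.
\end{proof}

\subsection{Finding a Defect}

\begin{lemma}\label{lm:search}
Suppose that the analyst knows a closed basis $(U,W)$, the rows of $U$, and the function $\delta$. In one round she can decide whether there is a defect. If the shortest defects have length $j$, then she can find one, with a witness, in $\lceil j/h\rceil+2$ further rounds.
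\end{lemma}
\begin{proof}
Each checker below contains the suffix states of $W$, together with a state $[u,i]$ for each $u\in U$ and $0\le i\le n+1$. For $i\ge1$ and $e\in\A$, there is a transition $[u,i]\xrightarrow{e}[\delta(u,e),i-1]$. For each $w\in W$, there is an $\eps$-move from $[u,0]$ to $(w,\chi(uw))$. These are $O(n^2)$ states. The state $[u,i]$ predicts $\chi(\delta(u,v)w)$ for $vw$, for all $v\in\A^i$ and $w\in W$.

In the first round, add for each $i\le n+1$ a copy of the prefix tree of $U$, with an $\eps$-move from each $u$ to $[u,i]$. This takes $O(n^2)$ states. The root of copy $i$ is incorrect exactly when there is a defect of length $i$. By the bound $j\le n+1$ in Lemma~\ref{lm:extend}, this decides whether a defect exists and gives $j$.

For $u\in U$ and a word $v$ with $|v|\le j$, a \emph{probe} for $(u,v)$ is a path of $O(n)$ new states that spells $uv$ and ends with an $\eps$-move to $[\delta(u,v),j-|v|]$. Its first state is incorrect exactly when some defect of length $j$ has the form $(u,vv')$. One round with the probes for $(u,\eps)$, for all $u\in U$, finds a suitable $u$. Given a suitable pair $(u,v)$ with $|v|<j$, one round with the probes for $(u,vv')$, for all $v'$ of length $\min(h,j-|v|)$, finds a suitable extension. Such a round adds $O(nr^h)=O(N)$ states. After $\lceil j/h\rceil$ of these rounds, we have a defect $(u,v)$. A last round, with one path of length $O(n)$ for each word $uvw$ with $w\in W$, gives $\row(uv)$ and hence a witness.
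\end{proof}

\subsection{Proofs of Theorems~\ref{th:upper} and \ref{th:acyclic}}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Each member of $\Hn$ is accepted by a complete deterministic automaton with at most $n+1$ states. Thus any two of them differ on a word of length at most $2n$ \citep{Moore}. There are at most $r^{2n+1}$ such words, and each can be tested by a checker that is a path with at most $2n+1$ states. With Lemma~\ref{lm:checker}, this proves part~1.

For part~2, run Algorithm~\ref{alg}, and call an iteration of its outer loop a \emph{phase}. Let $(U_0,W_0)$ be the basis at the start of a phase. By Lemma~\ref{lm:extend}, whenever $|U|=|U_0|+i$ during the phase, we have $U\subseteq U_0\A^{\le i}$ and $W\subseteq\A^{\le i}W_0$. Thus, as long as $i<h$, the table from line~\ref{line:table} contains the rows of all words in $U\A^{\le h}$. It therefore determines whether the basis is closed and, if so, gives $\delta$ and all defects of length at most $h$ with their witnesses. Games are needed only in lines~\ref{line:table} and \ref{line:search}. The output is $L$ by Lemma~\ref{lm:extend}(2).

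Every phase but the last increases $|U|$ by at least $h$, so there are at most $n/h+1$ phases. Line~\ref{line:search} either ends the algorithm or finds a defect of length $j>h$, which ends the phase. The numbers $j-1$ for these defects sum to at most $n$. By Lemma~\ref{lm:search}, line~\ref{line:search} takes $O(n/h+1)$ rounds in total.

Line~\ref{line:table} applies Lemma~\ref{lm:table} until the table is learnt. There is one successful application in each phase. Counting transition functions gives $|\Hn|\le(n+1)^{rn}$, and $L$ always remains a candidate. So the whole run has at most $2rn\log(n+1)/K$ unsuccessful applications. This is $O(n/\log N)$, because $n+1\le N$ and $(\log N)^2=O(K)$.

The algorithm thus takes $O(\lceil n/\log N\rceil)$ rounds. Each is a game of size at most $c_2N$, for a suitable constant $c_2$. If $s\ge c_2n^2$, then $N=\lfloor s/c_2\rfloor$ satisfies $N\ge n^2$ and $\log N=\Theta(\log s)$.
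\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:acyclic}]
The algorithm of \citet{Angluin} identifies $L$ by membership queries and by conjectures, which are deterministic automata with at most $n+1$ states. If each wrong conjecture is answered by a counterexample of length $O(n)$, then it makes $n^{O(1)}$ queries and conjectures, and all queried words have length $O(n)$. A membership query is then a checker with $O(n)$ states. It remains to answer a conjecture $H$, whose states we may take to be reachable.

All words in $L$ have length less than $n$. If $H$ accepts infinitely many words, then by pumping it accepts one of length between $n$ and $2n+1$, and this is a counterexample. Otherwise, the states of $H$ from which acceptance is possible form an acyclic graph. Let each of them output its acceptance bit. Replace the other states by a single state with output $0$ and no outgoing transitions. This is a checker with $O(n)$ states. Since $L$ is prefix-closed, its initial state is correct exactly when $H$ accepts $L$.

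If the initial state is incorrect, then we find a wrong prediction letter by letter. To test whether some wrong prediction starts with $u$, add a path that spells $u$ and leads to the state that the checker reaches on $u$. Together with a membership query for each prefix found, this gives a counterexample of length $O(n)$ after $O(n)$ games of size $O(n)$.
\end{proof}

\end{document}
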